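# Exact Capacity Above an SNR Threshold for Classes of Gaussian Interference Channels with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian InterFerence Channel with a Cognitive Relay (IFC-CR), a third transmitter that knows both messages assists two source–destination pairs. We determine its sum-capacity exactly, at every SNR above a finite threshold, for all fixed non-degenerate complex gains such that the relay has more power than it needs to cancel both cross links. No strong-interference condition is required. Without cross links we determine the whole capacity region above a threshold, provided the two relay gains are not too unequal. With sufficiently small real cross gains we determine, above a threshold, the weighted sum-capacities of bounded weight ratio. The thresholds depend on the gains and are not computed in general; for a family of symmetric channels we give an explicit one of about 20 dB. In each case one common dirty-paper codeword is optimal. The converse rests on a version of Costa's concavity of entropy power for indefinite perturbations of a $2\times2$ SNR matrix.

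## I. Introduction

A cognitive relay has one signal with which to serve two users. It can beamform with either source, cancel interference, or carry information of its own. Whatever it does for one destination is heard at the other. Rini, Tuninetti and Devroye [1] isolated this tradeoff in the Parallel Channel with a Cognitive Relay (PC-CR), which has no cross links, and approximated its capacity to within 3 bits. They left open both the exact capacity and the channel with cross links.

A constant gap cannot identify the best tradeoff, because beamforming gains are themselves bounded by a constant. An exact converse must show that correlating the relay with one source costs the other user as much in an arbitrary code as in a Gaussian random code. We prove such a converse.

**Past Work.** Early bounds for the IFC-CR appear in [2], [3]. General inner and outer bounds are given in [4], where they are shown to meet under very strong interference conditions. Constant-gap results for several regimes of the symmetric channel are in [5]. We know of no earlier exact result for the fully connected Gaussian channel without a strong-interference condition.

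The letter [6] reports a capacity result for a class of channels without cross links, which [5] describes as giving the capacity of that model. We know [6] only from summaries and could not compare its statement with our results for that case. Any overlap there is to its credit, and we use nothing from it.

Our code is a special case of the scheme in [4, Th. IV.1], which uses Gel'fand–Pinsker binning [7]. The contribution is the converse. It uses auxiliary receivers, in the spirit of [8], and the Hessian of mutual information [9], [10]. Lemma 1 is a relative of Costa's inequality [11] and of its multivariate version in [9]. The use of Talagrand's inequality [12] in interference problems is due to Polyanskiy and Wu [13].

**Contributions and Paper Organization.** Section II rewrites the IFC-CR as a PC-CR with a modified power constraint. We then give:

- an outer bound on weighted sum-rates (Section III) and an inner bound (Section IV);
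- the sum-capacity, above an SNR threshold, of non-degenerate channels whose relay can cancel both cross links with power to spare (Th. 3);
- above a threshold, weighted sum-capacities for small real cross gains, and the whole region of the PC-CR under a condition that includes equal relay gains (Th. 4);
- an explicit threshold for a symmetric family with cross links (Th. 5).

These three theorems are in Section V. Section VI lists what remains open.

## II. Channel Model

Logarithms are natural and $\{i,j\}=\{1,2\}$ throughout. The outputs are
$$Y_i=\sqrt\varrho\,(h_{ii}X_i+h_{ij}X_j+h_{ic}X_c)+Z_i,$$
where $Z_i\sim\mathcal{CN}(0,1)$ and each input has average power at most one. The messages $W_1,W_2$ are independent and uniform. Source $i$ knows $W_i$, the relay knows both, and destination $i$ must decode $W_i$. For $0<\mu\le1$, let $C(\mu)$ be the maximum of $R_1+\mu R_2$ over the capacity region.

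The gains are *non-degenerate* if $h_{1c}h_{2c}\ne0$ and $g_i=h_{ii}/h_{ic}-h_{ji}/h_{jc}\ne0$ for $i=1,2$. Take as new inputs
$$g_1X_1,\qquad g_2X_2,\qquad X_c+\frac{h_{21}}{h_{2c}}X_1+\frac{h_{12}}{h_{1c}}X_2,$$
and divide $Y_i$ by $\sqrt\varrho\,h_{ic}$. The channel becomes
$$Y_i=X_i+X_c+Z_i,\qquad Z_i\sim\mathcal{CN}(0,N_i),$$
$$\mathbb E|X_i|^2\le P_i,\qquad \mathbb E|X_c-\gamma_1X_1-\gamma_2X_2|^2\le P_c.\tag{1}$$
Here $P_i=|g_i|^2$, $P_c=1$, $N_i=1/(\varrho|h_{ic}|^2)$ and $\gamma_i=h_{ji}/(h_{jc}g_i)$. We work with (1). The PC-CR is the case $\gamma_1=\gamma_2=0$.

A *design* is a pair $(k,\delta)\in\mathbb C^2\times\mathbb C^2$ such that
$$V=V(k)=P_c-\sum_i|k_i-\gamma_i|^2P_i>0.$$
It defines a Gaussian law $Q$ under which $X_1,X_2,V_0$ are independent with variances $P_1,P_2,V$, and
$$X_c=k_1X_1+k_2X_2+V_0,\qquad U=X_c-\delta_1X_1-\delta_2X_2.$$
Variances and single-letter information quantities refer to $Q$. Put $\lambda_i=k_i-\delta_i$. The inverse covariance of $(X_1,X_2,U)$ is the Hermitian form
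$$\Lambda=\frac{|x_1|^2}{P_1}+\frac{|x_2|^2}{P_2}+\frac{|u-\lambda_1x_1-\lambda_2x_2|^2}{V}.$$
Superscripts denote entries of a form. Observing $Y_i$ adds $S_i=|(1+\delta_i)x_i+\delta_jx_j+u|^2/N_i$ to $\Lambda$. Completing squares gives
$$\Lambda+S_i=\pi_i|x_i-\kappa_{ii}u|^2+s_j|x_j+\iota_ix_i-\tau_ju|^2+\nu_i|u|^2,\tag{2}$$
where
$$\begin{aligned}
s_j&=\frac1{P_j}+\frac{|\lambda_j|^2}V+\frac{|\delta_j|^2}{N_i},\qquad s_j\tau_j=\frac{\lambda_j^*}V-\frac{\delta_j^*}{N_i},\\
s_j\iota_i&=\frac{\lambda_i\lambda_j^*}V+\frac{(1+\delta_i)\delta_j^*}{N_i},\\
\pi_i&=\frac1{P_i}+\frac{|\lambda_i|^2}V+\frac{|1+\delta_i|^2}{N_i}-s_j|\iota_i|^2,\\
\pi_i\kappa_{ii}&=\frac{\lambda_i^*}V-\frac{(1+\delta_i)^*}{N_i}-s_j\iota_i^*\tau_j.
\end{aligned}\tag{3}$$
Set also $\kappa_{ij}=\tau_j-\iota_i\kappa_{ii}$. The rates attached to a design are
$$\begin{aligned}
q_i&=I(X_i;U,Y_i)=\log(P_i\pi_i),\\
r_i&=I(X_i,U;Y_i)-I(U;X_j|X_i)=\log\frac{\operatorname{Var}Y_i}{N_iP_js_j},\\
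\Sigma&=\min\{r_1+q_2,\ r_2+q_1\}.
\end{aligned}$$
The chain rule gives
$$r_i-q_i=I(U;Y_i)-I(U;X_1,X_2).\tag{4}$$
Our capacity formula is
$$J(\mu)=\sup\{(1-\mu)r_1+\mu\Sigma:\ \text{designs with }q_1<r_1\}.\tag{5}$$

## III. Outer Bound

We first normalize the code. Subtract the input means. Then spend any unused power on deterministic pulses in three extra channel uses, one for each constraint in (1). The time-averaged second moments of $(X_1,X_2,X_c)$ are now those of the Gaussian law with some parameter $\tilde k$, where $V(\tilde k)\ge0$. If the relay had left power $\varepsilon$ unused, then $V(\tilde k)\ge\varepsilon$.

By Fano's inequality it suffices to bound $R_i=\frac1nI(W_i;Y_i^n)$. Given a design, we define $U^n$ and $V_0^n$ from the code by the linear formulas of Section II.

### A. A concavity lemma

An *observation* is $O=A\mathbf X+Z$, where $\mathbf X=(X_1,X_2,U)$ and $Z$ is independent Gaussian noise of covariance $K_Z\succ0$. Its *SNR form* is $S=A^\dagger K_Z^{-1}A$. The information that $O$ carries depends only on $S$ and increases with $S$. Forms add when noises are independent. We write $O_S$ for an observation with form $S$.

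**Lemma 1.** *Let $(W,X^n,U^n)$ have finite support. For forms $A\succeq0$ in two variables $(x,u)$, let $\Phi(A)=\frac1nI(X^n,U^n;O_A^n|W)$. Let $\theta_l\ge0$, $l\ge1$, sum to one, and suppose that $\sum_l\theta_lA_l$ and $A_0$ have the same $xx$ and $xu$ entries. Suppose also that there are real $e_l$ with*
$$e_l\ge(A_l-A_0)^{uu},\qquad e_l\,(A_l-A_0)^{xx}\le0,\qquad \sum_l\theta_le_l\le0.\tag{6}$$
*Then $\sum_l\theta_l\exp\Phi(A_l)\le\exp\Phi(A_0)$.*

Condition (6) holds with $e_l=0$ whenever $A_l^{uu}\le A_0^{uu}$ for all $l$.

*Proof.* By continuity we may add a small multiple of the identity to every form. We use the following identities [9], [10]. For a real vector observed with SNR matrix $S+t\hat H$ in standard Gaussian noise, the first two derivatives of mutual information are
$$\tfrac12\mathbb E\operatorname{tr}B\quad\text{and}\quad-\tfrac12\mathbb E\operatorname{tr}B^2,\qquad B=\Gamma^{1/2}\hat H\Gamma^{1/2},$$
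where $\Gamma$ is the posterior covariance.

Let $H$ be a $2\times2$ Hermitian matrix with $\det H\le0$. Its real representation $\hat H$ over $n$ letters has at most $2n$ eigenvalues of each sign, and so has $B$. Hence $(\operatorname{tr}B)^2\le2n\operatorname{tr}B^2$. By Jensen's inequality, $\Phi''\le-(\Phi')^2$ along $H$. Thus $\exp\Phi$ is concave along $H$.

Let $H_l$ be $A_l-A_0$ with its $uu$ entry replaced by $e_l$. Then $\det H_l\le0$ and $A_l\preceq A_0+H_l$, so
$$\exp\Phi(A_l)\le\big(1+d\Phi_{A_0}(H_l)\big)\exp\Phi(A_0).$$
Average over $l$ and use $\sum_l\theta_lH_l\preceq0$. ∎

### B. Outer bound by auxiliary observations

Fix a design and weights $a,b\ge0$ with $a+b=\mu$. Put $c=1-\mu$ and
$$F=c\,r_1+a(r_1+q_2)+b(r_2+q_1).$$
Changing $\delta$ at fixed $k$ substitutes $u+x_1d\delta_1+x_2d\delta_2$ for $u$ in (2). Therefore
$$d\log s_j=-2\operatorname{Re}(\tau_jd\delta_j),\qquad d\log(\pi_is_j)=-2\operatorname{Re}(\kappa_{i1}d\delta_1+\kappa_{i2}d\delta_2),$$
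and
$$dF=2\operatorname{Re}\big[(\mu\tau_1-b\kappa_{11}-a\kappa_{21})d\delta_1+(\tau_2-b\kappa_{12}-a\kappa_{22})d\delta_2\big].\tag{7}$$

We use three kinds of auxiliary observation.

1. For $\sigma_j>s_j$, let
$$O_j=X_j-\mathbb E_Q[X_j|X_i,U,Y_i]+\mathcal{CN}\big(0,(\sigma_j-s_j)^{-1}\big).$$
Let $S_i^+$ be the form of $(Y_i,O_j)$. Then $\Lambda+S_i^+$ is (2) with $\sigma_j$ in place of $s_j$.

2. For $0<m_{ii}<\pi_i$ and $\nu_i'\ge\nu_i$, put
$$\zeta_i=\frac{|\iota_i|^2}{\pi_i-m_{ii}},\qquad \frac1{m_{ij}}=\frac1{\sigma_j}+\zeta_i.$$
Define $T_i$ by
$$\Lambda+T_i=m_{i1}|x_1-\kappa_{i1}u|^2+m_{i2}|x_2-\kappa_{i2}u|^2+\nu_i'|u|^2.$$

3. Let $G$ be a scalar observation, with form $S_G$, given which $X_2$ is independent of $(X_1,U)$ under $Q$. Put $m_G=\Lambda^{22}+S_G^{22}$.

The objects $T_1,T_2,G$ have weights $b,a,c$, and one of weight zero is omitted. The choice is *admissible* if the following hold.

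- **(A1)** $T_1,T_2\succeq0$.
- **(A2)** $\displaystyle\frac{a+c}{\sigma_2}=\frac a{m_{22}}+\frac c{m_G}+b\zeta_1$ and $\displaystyle\frac b{\sigma_1}=\frac b{m_{11}}+a\zeta_2$.
- **(A3)** On $x_1=0$, the forms $(T_1,T_2,S_G)$ satisfy (6) with $A_0=S_1^+$ and $\theta=\sigma_2(b/m_{12},\,a/m_{22},\,c/m_G)$. On $x_2=0$, the forms $(T_1,T_2)$ satisfy (6) with $A_0=S_2^+$ and $\theta=(\sigma_1/\mu)(b/m_{11},\,a/m_{21})$.

Let $D(O)$ be $1/n$ times the relative entropy of the law of $O^n$ under the code with respect to its law under $Q^n$. Let $\Delta_j$ be the same quantity for the conditional law of $O_j^n$ given $(W_i,Y_i^n)$, averaged over the condition.

**Theorem 1.** *If $\nabla_\delta F=0$ and the auxiliary observations are admissible, every normalized code satisfies*
$$R_1+\mu R_2\le F+\nabla_kF\cdot(\tilde k-k)+cD(G)-cD(Y_1)-b\big(D(Y_2)+\Delta_1\big).\tag{8}$$

The proof is in Appendix A. In particular, $C(1)\le F$ at any stationary point of $F$ that has an admissible choice.

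## IV. Inner Bound

**Theorem 2.** *If $q_1<r_1$, the pair $(r_1,[\Sigma-r_1]^+)$ is in the capacity region. Hence $C(\mu)\ge J(\mu)$.*

*Proof.* Split $W_1$ into $(W_0,W_1')$. Draw independent codebooks $X_1^n(w_1')$, $X_2^n(w_2)$ and $U^n(w_0,l)$ from the marginals of $Q$. The index $l$ has rate just above $I(U;X_1,X_2)$, and the $U$-codebook has total rate $L$. The relay takes the first $l$ for which $U^n$ is jointly typical with both source codewords. It sends $U^n+\delta_1X_1^n+\delta_2X_2^n$.

Destination 1 decodes $U^n$ and then $X_1^n$. This succeeds if $L<I(U;Y_1)$ and $R_1'<q_1$. Destination 2 seeks the unique $w_2$ whose codeword is jointly typical with $Y_2^n$ and some $U$-codeword. This succeeds if $R_2<q_2$ and $R_2+L<q_2+I(U;Y_2)$.

These conditions follow from the covering and packing lemmas, with the usual quantization and power back-off [14]. The relay's selection at most conditions an unselected codeword on an event of probability close to one, so it does not affect the packing bounds. Let $L\uparrow I(U;Y_1)$ and apply (4). ∎

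## V. Exact Capacity

For $V(k)>0$ define
$$f_i(k)=\log\frac{\big(|1+k_i|^2P_i+|k_j|^2P_j+V\big)V}{P_i\,(V+|k_j|^2P_j)},\qquad f^*=\sup_k\min\{f_1,f_2\}.$$

**Theorem 3 (Sum-capacity).** *Fix non-degenerate complex gains with $f^*>0$. This holds in particular if*
$$\Big|\frac{h_{12}}{h_{1c}}\Big|^2+\Big|\frac{h_{21}}{h_{2c}}\Big|^2<1.\tag{9}$$
*There is a finite $\varrho_0$ such that the sum-capacity equals $J(1)$ for every $\varrho\ge\varrho_0$.*

Condition (9) says that $V(0)>0$, and then $f_i(0)=\log(1+V(0)/P_i)>0$. It does not compare the cross links with the direct links.

**Theorem 4 (Capacity region).** *Fix $h_{11},h_{22},h_{1c},h_{2c}>0$.*

*(a) For every $\mu_0>0$ there are $h_0>0$ and a finite $\varrho_0$ such that $C(\mu)=J(\mu)$ whenever $\mu\in[\mu_0,1]$, $\varrho\ge\varrho_0$ and $h_{12},h_{21}\in[-h_0,h_0]$.*

*(b) Suppose that $h_{12}=h_{21}=0$ and*
$$h_{jc}^2<h_{ic}(h_{ic}+h_{ii}),\qquad i=1,2.\tag{10}$$
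*There is a finite $\varrho_0$ such that, for every $\varrho\ge\varrho_0$, the capacity region is the set of non-negative pairs satisfying*
$$R_1+\mu R_2\le J(\mu),\qquad \mu R_1+R_2\le J'(\mu),\qquad 0<\mu\le1,$$
*where $J'$ is (5) with the users exchanged.*

*Proof of Theorems 3 and 4.* Suppose that $C(\mu)>J(\mu)$ along a sequence with $\varrho\to\infty$. For Th. 4(a) the cross gains also tend to zero along it. We pass to subsequences so that bounded quantities converge. We will find a design and weights with
$$q_1<r_1,\qquad F=(1-\mu)r_1+\mu\Sigma,$$
for which (8) gives $R_1+\mu R_2\le F$. This is a contradiction.

***A stationary design when $\lim\mu>0$.*** Let $\varphi$ be the limit of $(1-\mu)f_1+\mu\min\{f_1,f_2\}$. Its supremum is positive, and the $f_i$ are bounded above. As $k$ approaches a point of $\{V=0\}$, either that point is nonzero and $\varphi\to-\infty$, or it is zero and $\limsup\varphi\le0$. So the supremum is attained, and only in $\{V>2\varepsilon_0\}$ for some $\varepsilon_0>0$.

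Maximize $(1-\mu)r_1+\mu\Sigma$ over $V(k)\ge\varepsilon_0$ and $\delta_j=N_iz_j$ with $|z_j|\le Z$. For Th. 4 use real designs; derivatives in imaginary directions then vanish by conjugation symmetry. By (3), uniformly and together with $k$-derivatives,
$$r_i-\log(P_i/N_i)\to f_i,\qquad q_i-\log(P_i/N_i)\to0.$$
The maximizing $k$ therefore tends to a maximizer of $\varphi$. Since $f_1\ge\varphi>0$ there, eventually $q_1<r_1$.

The objective is the minimum of two smooth functions. Hence there are weights $a,b$ such that $F$ equals the objective at the maximizer and $\nabla F$ lies in the normal cone of the constraint set.

From (3) we have $\kappa_{ii}\to-1$ and
$$s_j\tau_j=\frac{k_j^*}V-z_j^*+o(1),\qquad s_j\kappa_{ij}=\frac{(1+k_i)k_j^*}V+o(1).$$
For a large constant $Z$, (7) then shows that the outward derivative at $|z_j|=Z$ is negative, whatever the weights. So no constraint is active, and $\nabla F=0$.

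All $\iota,\tau,\kappa$ are bounded, and $\pi_i\to\infty$. Setting (7) to zero gives
$$b\iota_1\kappa_{11}=a\kappa_{22}-(a+c)\tau_2,\qquad a\iota_2\kappa_{22}=b(\kappa_{11}-\tau_1).$$
Take $m_{11}=m_{22}=m$, a large constant. It follows that
$$b\zeta_1=(a+c)\,o(1),\qquad a\zeta_2=b\,o(1).\tag{11}$$

***Case S: the sum-rate, $c=0$.*** By (11), we can solve (A2) with $\sigma_1,\sigma_2\to m$. If one of its equations reads $0=0$, take the corresponding $\sigma_j=m$. Then $m_{ij}\to m$.

For large $m$, the $(x_1,x_2)$-block of $T_i$ is uniformly positive definite. Also $\nu_i$ is bounded, as one sees by evaluating (2) at $x_i=-1/(1+\delta_i)$, $x_j=0$, $u=1$. A large constant $\nu_i'$ therefore gives (A1).

The forms $T_i$ are bounded, while $(S_i^+)^{uu}\ge1/N_i\to\infty$. This gives (A3). Th. 1 now yields $C(1)\le F$, which proves Th. 3.

***Case W: weighted sums, $c>0$ and $\lim\mu>0$.*** Here $\gamma_i\to0$. Write $w=a+c$, $\omega_i=k_i^2P_i$ and $\Upsilon_i=\operatorname{Var}Y_i$. In the limit, stationarity of $wf_1+bf_2$ reads
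$$\frac b{\Upsilon_2}=\frac{k_2}V\Big(w+\frac{b\,\omega_1}{V+\omega_1}\Big),\qquad
\frac w{\Upsilon_1}=\frac{k_1}V\Big(b+\frac{w\,\omega_2}{V+\omega_2}\Big).\tag{12}$$
If $b=0$, then $w=1$, the first equation forces $k_2=0$, and the second fails. Likewise $w\ne0$. So $b,w,k_1,k_2$ have positive limits.

As before, (A2) gives $\sigma_1\to m$. Let $G_0=Y_2-k_1P_1s_1O_1$. Let $G$ be $G_0$ plus independent Gaussian noise, with
$$\operatorname{Var}G=(1+k_2)\operatorname{Cov}(U,Y_2)/\lambda_2.$$
Under $Q$, $O_1$ is independent of $(X_2,U,Y_2)$ and $\operatorname{Cov}(O_1,X_1)=1/s_1$. Hence $G$ is uncorrelated with $X_1$, and $\operatorname{Cov}(X_2,U|G)=0$. This is the required conditional independence.

For $G$ to exist we need $\eta=\operatorname{Var}G_0/\operatorname{Var}G<1$. We have
$$\operatorname{Var}G_0=\Upsilon_2+\frac{k_1^2P_1^2s_1\sigma_1}{\sigma_1-s_1},\qquad (1+k_2)\operatorname{Cov}(U,Y_2)\to k_2\Upsilon_2+V+\omega_1.$$
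Put $t=k_2\Upsilon_2/V$. Letting first $\varrho$ and then $m$ tend to infinity,
$$\eta\to\frac{tV+t\omega_1(V+\omega_1)/\Upsilon_2}{tV+V+\omega_1}\le\frac{t(V+\omega_1)}{tV+V+\omega_1}<\min\{1,b/w\}.$$
The last step uses $t\omega_1<V+\omega_1$ and $t\le b/w$, both from (12). So for large $m$, eventually $G$ exists and $c\eta\le b$.

Moreover $S_G$ is bounded independently of $m$. Since $S_G\succeq0$ and $S_G^{2u}=\lambda_2/V$ has a positive limit, $m_G-\Lambda^{22}$ is bounded below by a positive constant independent of $m$. Take $m\ge m_G$. By (A2) and (11), $\sigma_2$ and $m_{12}$ are bounded and at least $m_G-o(1)$. In particular $\sigma_2>s_2$. For large $m$, (A1) and (A3) follow as in Case S.

Finally, apply the entropy power inequality in the form
$$h(\sqrt\eta A+\sqrt{1-\eta}\,B)\ge\eta h(A)+(1-\eta)h(B)$$
for independent $A,B$. It gives $D(G)\le\eta D(G_0)$. Data processing and convexity give $D(G_0)\le D(Y_2)+\Delta_1$. The divergence terms in (8) therefore sum to at most zero. This proves Th. 4(a).

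***Case C: the corner, $\mu\to0$.*** This case arises only in Th. 4(b). Now $V$ may be as small as the noise, and a different construction is needed. It is given in Appendix B. The three cases, together with their versions with the users exchanged, prove Th. 4(b). ∎

The proof also shows that $C(1)=\log\frac{P_1P_2}{N_1N_2}+f^*+o(1)$ under the assumptions of Th. 3. For the PC-CR with four unit gains, $f^*=\log(8-4\sqrt2)$, about 1.23 bits.

The threshold need not be large.

**Theorem 5 (An explicit threshold).** *Let $\varrho=1$, $h_{11}=h_{22}=h_d>0$, $h_{1c}=h_{2c}=h_c\ge1$ and $h_{12}=h_{21}=h_x\in\mathbb R$. If $|h_x|\le\frac18\min\{h_d,h_c\}$ and $(h_d-h_x)^2\ge100$, the sum-capacity equals $J(1)$. It is attained by a real symmetric design.*

The proof is in Appendix C.

## VI. Conclusion and Future Work

In the regimes above, an optimal relay sends one codeword binned against both sources, plus an uncoded multiple of each source codeword. Several questions are not settled here:

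- capacity at low SNR;
- the sum-capacity when $f^*\le0$, which includes the ordinary interference channel as a limit;
- the whole region in the presence of cross links;
- the neighborhood of one corner of the PC-CR region when (10) fails.

## Appendix A: Proof of Th. 1

Regard a single-letter information quantity as a function of $k$, with $\delta$ and all observation channels held fixed. A bar denotes its first-order Taylor expansion at $k$, evaluated at $\tilde k$. The input covariance is affine in $k$, so a barred entropy is the normalized cross-entropy of the code against $Q^n$. We use three consequences.

- $\frac1nh(O^n)=\bar h(O)-D(O)$.
- Normalized conditional entropies of the code are at most the barred ones, with $X_i$ standing for $W_i$ in the condition.
- A conditional mutual information that vanishes at $k$ has a minimum there, so its barred value is zero.

Let $\Phi(S)=\frac1nI(\mathbf X^n;O_S^n)$, and let $\Phi_i(S)$ be the same quantity conditioned on $W_i$. Define
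$$\Psi(S)=\Phi(S)-\bar I(X_1,X_2;U,O_S),\qquad \Psi_i(S)=\Phi_i(S)-\bar I(X_j;U,O_S|X_i).$$

*Step 1: the rates $r_i$.* We have $R_i=\Phi(S_i)-\Phi_i(S_i)$ and $r_i=I(\mathbf X;Y_i)-I(X_j;U,Y_i|X_i)$. Thus $R_i=\bar r_i-D(Y_i)-\Psi_i(S_i)$. Since $O_j$ is independent of $(X_i,U,Y_i)$ under $Q$,
$$\Psi_i(S_i^+)-\Psi_i(S_i)=\tfrac1nh(O_j^n|W_i,Y_i^n)-\bar h(O_j)=-\Delta_j.$$
Hence
$$R_i=\bar r_i-D(Y_i)-\Delta_j-\Psi_i(S_i^+).\tag{13}$$

*Step 2: the rates $q_i$.* Give $O_j$ to destination $i$. The same independence yields
$$R_i\le\Phi(S_i^+)-\Phi_i(S_i^+)=\bar q_i+\Psi(S_i^+)-\Psi_i(S_i^+).$$
Write $\hat x_l=x_l-\kappa_{il}u$. By Cauchy–Schwarz,
$$m_{ij}|\hat x_j|^2\le\sigma_j|\hat x_j+\iota_i\hat x_i|^2+(\pi_i-m_{ii})|\hat x_i|^2.$$
So $S_i^++(\nu_i'-\nu_i)|u|^2=T_i+B$, where $B\succeq0$ is a form in $(\hat x_1,\hat x_2)$.

Adding a non-negative multiple of $|u|^2$ cannot decrease $\Psi$, because the barred term does not change. Under $Q$, $O_B$ is independent of $U$ given $O_{T_i}$, so
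$$\Psi(T_i+B)-\Psi(T_i)=\tfrac1nh(O_B^n|O_{T_i}^n)-\bar h(O_B|O_{T_i})\le0.$$
Therefore $\Psi(S_i^+)\le\Psi(T_i)$.

Independence of the messages gives $\Phi\le\Phi_1+\Phi_2$. Under $Q$, $X_1$ and $X_2$ are independent, both unconditionally and given $(U,O_{T_i})$. Hence $\Psi(T_i)\le\Psi_1(T_i)+\Psi_2(T_i)$, and
$$R_i\le\bar q_i+\Psi_1(T_i)+\Psi_2(T_i)-\Psi_i(S_i^+).\tag{14}$$

*Step 3: the observation $G$.* We have
$$\Phi_1(S_G)\ge\tfrac1nI(W_2;G^n)\ge\bar I(X_2;G)-D(G).$$
The defining property of $G$ gives $\bar I(X_2;G)=\bar I(X_2;U,G|X_1)$. Thus
$$0\le\Psi_1(S_G)+D(G).\tag{15}$$

*Step 4: cancellation.* We claim that
$$\begin{aligned}
b\Psi_1(T_1)+a\Psi_1(T_2)+c\Psi_1(S_G)&\le\Psi_1(S_1^+),\\
b\Psi_2(T_1)+a\Psi_2(T_2)&\le\mu\Psi_2(S_2^+).
\end{aligned}\tag{16}$$
For the first line, restrict to $x_1=0$. Let $A_l$ run over $(T_1,T_2,S_G)$, $w_l$ over $(b,a,c)$, and $m_l$ over $(m_{12},m_{22},m_G)$. By (A2), $\sum_lw_l/m_l=1/\sigma_2$. So the numbers $\theta_l=\sigma_2w_l/m_l$ sum to one.

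The $xx$ and $xu$ entries of $\sum_l\theta_l(\Lambda+A_l)$ are $\sigma_2$ and $-\sigma_2(b\kappa_{12}+a\kappa_{22})$. By (7) the latter equals $-\sigma_2\tau_2$. Both agree with the entries of $\Lambda+S_1^+$. Jensen's inequality and Lemma 1 give
$$\sum_lw_l\big(\Phi_1(A_l)-\log m_l\big)\le\log\sum_l\frac{w_l}{m_l}\exp\Phi_1(A_l)\le\Phi_1(S_1^+)-\log\sigma_2.$$
Next, $\bar I(X_2;U,O_S|X_1)=\log(P_2m)+\beta/m$, where $m=\Lambda^{22}+S^{22}$ and $\beta$ does not depend on $S$. The terms in $\beta$ cancel because $\sum_lw_l/m_l=1/\sigma_2$. This proves the first line of (16). The second follows in the same way with weights $(b,a)/\mu$.

Now add (13) for $i=1,2$ with weights $a+c$ and $b$, add (14) for $i=1,2$ with weights $b$ and $a$, and add (15) with weight $c$. By (16) the $\Psi$-terms sum to at most zero. Dropping $-aD(Y_1)-(a+c)\Delta_2$ gives (8). ∎

## Appendix B: Case C of Th. 4

Here $\gamma_1=\gamma_2=0$. Take $a=0$ and $b=\mu\to0$. Write $N=N_1$ and $\bar k=\sqrt{P_c/P_1}$. The ratio $N_2/N_1$ is fixed.

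Idling for a small fraction of the time frees relay power at a small cost in rate. So at each point of the sequence we may choose $0<\varepsilon<\sqrt b$ such that codes with $V(\tilde k)\ge\varepsilon$ still exceed $J(\mu)$. All estimates below are uniform in $\varepsilon$.

### 1) The design

Use real coordinates $(V,\xi,y,z)$, defined by
$$\lambda_2=bVy,\qquad\delta_2=bN_1z,\qquad k_1=\sqrt{(P_c-V-k_2^2P_2)/P_1},$$
$$\psi=\frac{k_1}{V+\xi},\qquad\lambda_1=\psi V,\qquad\delta_1=\psi\xi.$$
Up to a constant,
$$F=c\log(\operatorname{Var}Y_1/s_2)+b\log(\pi_1\operatorname{Var}Y_2/s_1),$$
where $\operatorname{Var}Y_i=N_i+P_c+(1+2k_i)P_i$. Maximize $F$ over the box
$$\varepsilon\le V\le\sqrt b,\qquad N_2\le\xi\le(2+\bar k)N_2,\qquad|y|,|z|\le2/P_2.$$
On this box $k_1\to\bar k$, $0<\lambda_1,\delta_1<\bar k$, $\psi\to\infty$ and $\psi=O(1/N)$. By (3),
$$k_2=O(b/\psi),\quad \iota_1,\tau_2=O(b),\quad s_1=\Theta(\psi),\quad\pi_1=\Theta(1/N),$$
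and $s_2=1/P_2+b^2(Vy^2+N_1z^2)$. Condition (10) with $i=1$ says that $\bar kN_1<(1+\bar k)N_2$. Hence
$$\frac{1+\delta_1}{N_1}-\psi\ \ge\ \frac{1+\delta_1}{N_1}-\frac{\delta_1}{N_2}=\Theta(1/N)>0.\tag{17}$$

*The faces in $y$ and $z$.* Differentiation gives
$$\partial_yF=2b^2VP_2\Big(\frac1{\operatorname{Var}Y_2}-y+o(1)\Big),\qquad
\partial_zF=2b^2N_1P_2\Big(\frac1{\operatorname{Var}Y_2}-z+o(1)\Big).$$
The main terms come from $s_2$ and $\operatorname{Var}Y_2$. The dependence through $k_1$ contributes $O(1/\psi)$ inside the brackets, and that through $s_2\iota_1^2$ contributes $O(b)$. So the maximizer is interior in $y$ and $z$.

*The faces in $\xi$.* By (7), $\partial_\xi F$ has the sign of $\tau_1-\kappa_{11}$. By (3) and (17),
$$-\frac1{1+\delta_1}-o(1)\le\kappa_{11}<0.$$
At $\xi=N_2$ we have $\tau_1=0$, so the derivative is positive. At $\xi=(2+\bar k)N_2$, the quantity
$$1+(1+\delta_1)\tau_1=\frac{1/P_1+\psi(1+k_1-\xi/N_2)}{s_1}$$
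is below a negative constant, so the derivative is negative.

*The face $V=\sqrt b$.* Here $\partial_VF=-1/(\bar k\operatorname{Var}Y_1)+O(b/V)+o(1)<0$.

Thus only the constraint $V\ge\varepsilon$ can be active. It follows that $\nabla_\delta F=0$ and $\nabla_kF=-\omega\nabla V$, with $\omega\ge0$ and $\omega(V-\varepsilon)=0$. Since $V(\cdot)$ is concave, $\nabla_kF\cdot(\tilde k-k)\le0$ whenever $V(\tilde k)\ge\varepsilon$.

*The value of $F$.* Put $C_i=\operatorname{Cov}(U,Y_i)/V$. Then $C_1=1+\psi(1+k_1)P_1+o(1)$ and $C_2=1+\psi k_1P_1+o(1)$. By (4), $r_i-q_i$ has the sign of
$$C_i^2-(\psi^2P_1+b^2y^2P_2)\operatorname{Var}Y_i.$$
For $i=1$ this equals $\psi P_1\big[2(1+k_1)-\psi(V+N_1)+o(1)\big]$. It is positive, because $\psi(V+N_1)\le1+k_1$ by (17). For $i=2$ it equals $-\psi^2P_1(P_2+o(1))$, which is negative. Hence $q_1<r_1$, $\Sigma=r_2+q_1$ and $F=(1-\mu)r_1+\mu\Sigma$.

### 2) Admissibility

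Stationarity gives $\kappa_{11}=\tau_1$. Also $\kappa_{12}=O(b)$. Put $\hat x=x_1-\tau_1u$, and on $x_2=0$ write $\Lambda+S_2=s_1|\hat x|^2+\nu_0|u|^2$. On this plane,
$$S_1-S_2=(\pi_1-s_1)|\hat x|^2+(\nu_1-\nu_0)|u|^2+O(b^2).$$
The left side has determinant $-1/(N_1N_2)$. By (17), $\pi_1-s_1$ is positive and of order $1/N$. The same is therefore true of $\nu_0-\nu_1$. Choose
$$\sigma_1=m_{11}=\frac{\pi_1+s_1}2,\qquad\nu_1'=\frac{\nu_0+\nu_1}2,$$
$$G=\alpha X_2+\frac{\lambda_2}{\alpha V}(U-\lambda_1X_1)+\mathcal{CN}(0,1),\qquad\alpha=\alpha_0\sqrt b.$$
The constant $\alpha_0>0$ is fixed in part 3. The form $S_G$ cancels the cross terms of $\Lambda$ that involve $x_2$, as required, and $m_G=\Lambda^{22}+\alpha^2$.

Define $\sigma_2$ by (A2). Since $\zeta_1=O(b^2N)$, we have $m_{12}\le\sigma_2\le m_G$, with differences $O(b^2N)$. Since $s_2=\Lambda^{22}+O(b^2N)$, we also have $\sigma_2>s_2$.

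The $(x_1,u)$-block of $T_1$ is that of $(S_1+S_2)/2$, up to $O(b^2)$. Both its eigenvalues are positive and of order $1/N$. Further, $T_1^{22}=\alpha_0^2b(1+o(1))$, and the remaining entries are $O(b)$. This proves (A1).

On $x_2=0$,
$$T_1-S_2^+=(\nu_1'+m_{12}\kappa_{12}^2-\nu_0)|u|^2\preceq0,$$
so (6) holds there. On $x_1=0$, take $e=[(T_1-S_1^+)^{uu}]^+=O(1/N)$ for $T_1$, whose weight $\theta$ is $O(b)$. Take $e=(S_G-S_1^+)^{uu}\le O(b)-1/N$ for $S_G$, whose weight tends to one. These values satisfy (6), which proves (A3).

### 3) The divergence of $G$

Let $E^2=D(Y_1)+D(Y_2)+\Delta_1$. Since eventually $b\le c\le1$, it suffices by (8) to show that $D(G)\le bE^2$. Below, $K$ denotes constants that do not depend on $\alpha_0$, $n$ or the code.

For a linear function $A$ of inputs and noises, let $d(A;v)$ be $n^{-1/2}$ times the quadratic Wasserstein distance between the laws of $A^n+\mathcal{CN}(0,vI)$ under the code and under $Q^n$. It is finite and non-increasing in $v$. Talagrand's inequality [12] states that the squared distance from any law to $\mathcal{CN}(0,vI)$ is at most $v$ times its relative entropy with respect to that Gaussian.

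If $A$ and $B$ are multiples of different source inputs, they are independent under both laws. Coupling $B+\mathcal{CN}(0,v')$ with its Gaussian counterpart gives
$$\begin{aligned}
d(A+B;v+v')&\le d(A;v)+d(B;v'),\\
d(A;v+v'+\operatorname{Var}B)&\le d(A+B;v)+d(B;v').
\end{aligned}\tag{18}$$

*Removing $V_0$.* Put $\chi=1/(\psi P_1)=o(1)$. For bounded real $\ell_0,\ell_1,\ell_2$, let
$$A=\ell_1X_1+\ell_2X_2+\ell_0V_0,\qquad A'=(\ell_1+\chi\ell_0)X_1+\ell_2X_2.$$
We claim that
$$d(A';v+1)\le d(A;v)+o(1)E,\tag{19}$$
and that the same holds with $A$ and $A'$ exchanged.

Computing the conditional mean in $O_1$ shows that $\hat O=(s_1/\psi)O_1$ equals $\chi X_1-V_0$ plus noise of variance $O(N)$. Also $\operatorname{Var}\hat O=o(1)$. Apply Talagrand's inequality conditionally on $(W_2,Y_2^n)$. It couples $\hat O^n$, within normalized distance $o(1)E$, to a Gaussian vector independent of $(W_2,Y_2^n)$.

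Now let
$$B=\ell_2X_2+\frac{\ell_1+\chi\ell_0}{k_1+\chi}\big(Y_2-(1+k_2)X_2\big),$$
which is a function of $(X_2,Y_2)$. Each of $A$ and $A'$ is the signal part of $B$ plus a bounded multiple of $\hat O$. The accompanying noise has variance $o(1)$. So for $v\ge\frac12$, each of $d(A;v)$ and $d(A';v)$ is within $o(1)E$ of a term $d(B;v+o(1))$. Monotonicity in $v$ gives (19).

*Separating the sources.* Apply Talagrand's inequality to $Y_1$ and $Y_2$, then apply (19) and rescale. This gives
$$d(X_1+\beta_1X_2;3)\le KE,\qquad d(X_2+\beta_2X_1;3)\le KE,$$
with $\beta_1\to0$ and $\beta_2\to\bar k$. Put $v_0=3+(\bar k+1)^2(4+P_1)$, $d_1=d(X_1;4)$ and $d_2=d(X_2;v_0)$. By (18),
$$d_1\le KE+|\beta_1|d_2,\qquad d_2\le KE+\beta_2d_1.$$
Since $\beta_1\beta_2\to0$, both $d_1$ and $d_2$ are at most $KE$.

*Conclusion.* We can write $G=\alpha'(X_2+\ell V_0)+\mathcal{CN}(0,1)$, where $\alpha'=\alpha(1+o(1))$ and $\ell$ is bounded for fixed $\alpha_0$. By (19) and (18),
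$$d(X_2+\ell V_0;v_0+2)\le d_2+o(1)E\le KE.$$
By convexity, adding $\mathcal{CN}(0,vI)$ to two vectors makes their relative entropy at most their squared Wasserstein distance divided by $v$. Therefore
$$D(G)\le\frac{\alpha'^2K^2E^2}{1-\alpha'^2(v_0+2)}\le2\alpha_0^2K^2\,bE^2.$$
Choose $\alpha_0$ so that $2\alpha_0^2K^2\le1$. ∎

## Appendix C: Proof of Th. 5

Scale (1) so that $N_i=1$. Then $P_i=P=(h_d-h_x)^2$, $P_c=h_c^2$ and $\gamma_i=\gamma=h_x/(h_d-h_x)$. Thus $|\gamma|\le1/7$ and $\gamma^2P\le P_c/64$.

Take $a=b=\frac12$ and a real symmetric design, and drop the user indices. Put $\epsilon=1/P\le0.01$, $\psi=\lambda/V$ and $\ell=\psi^2V$. Then $F=\log(\pi\operatorname{Var}Y/s)$, where
$$s=\epsilon+\ell+\delta^2,\qquad \pi s=s+\epsilon^2+2\epsilon(\ell+\delta^2)+\delta(2\epsilon-\delta),$$
$$\operatorname{Var}Y=1+P+P_c+2kP(1+2\gamma)-2\gamma^2P.$$

*A stationary design.* Consider the box $0\le\psi\le2/(P+P_c)$, $0\le\delta\le2\epsilon$. On it $2P(\delta-\gamma)^2<P_c$. Hence the equation $V+2P(\delta+\psi V-\gamma)^2=P_c$ has a unique positive root $V$, which is continuous in $(\psi,\delta)$. On the box,
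$$\ell\le\epsilon,\quad \epsilon\le s\le2.04\epsilon,\quad1\le\pi\le1.041,\quad\operatorname{Var}Y\ge\tfrac{31}{32}(P+P_c).$$
Let $A=2-(1+2\epsilon)/\pi\in[0.98,1.04]$. The derivatives in the coordinates $(k,\delta)$ are
$$\frac s2\,\partial_\delta F=\frac{\epsilon(1+2\delta)}\pi-2\delta+\psi A,\tag{20}$$
$$\frac s2\,\partial_kF=\frac{Ps(1+2\gamma)}{\operatorname{Var}Y}-\psi A\big(1+2\psi(k-\gamma)P\big).\tag{21}$$

Expression (20) is positive at $\delta=0$ and negative at $\delta=2\epsilon$. Expression (21) is positive at $\psi=0$. At the largest $\psi$, use $\psi k\ge\ell$ and $2\psi|\gamma|P\le\frac14$. Then $P+P_c$ times (21) is at most
$$1.33(1.04+P\ell)-1.96(0.75+2P\ell)<0.$$
By the Poincaré–Miranda theorem, (20) and (21) have a common zero. There the full gradient vanishes, since $F$ is invariant under conjugation and under exchange of the users.

At this design $r-q=\log\big(\operatorname{Var}Y/(P^2\pi s)\big)>0$, because $0\le P\psi\le2$ and
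$$\operatorname{Var}Y-P^2\pi s\ge V\big(1+2P\psi-1.02(P\psi)^2\big)>0.$$

*Admissibility.* The vanishing of (20) gives $\delta\le1.56\epsilon$ and $|\psi-\delta|\le0.54\epsilon$. By (3),
$$|\tau|\le0.54,\qquad\iota=1+\frac{\delta-\epsilon}s\in[0,1.56],\qquad\pi\kappa_{11}=-1+(1-\iota)(\psi-\delta).$$
So $|\kappa_{11}|\le1.01$ and $\pi\kappa_{11}^2\ge0.94$. By (7), $|\kappa_{12}|=|2\tau-\kappa_{11}|\le2.1$.

Take $m_{11}=m_{22}=8\epsilon$, so that $\zeta\le2.65$. Solving (A2) gives $5.6\epsilon\le m_{12}\le\sigma\le8\epsilon$, and so $\sigma>s$. Choose $\nu'$ so that $T_i^{uu}=1$. Then (A3) holds, and
$$\nu'-\nu\ge\pi\kappa_{11}^2-8\epsilon(\kappa_{11}^2+\kappa_{12}^2)>0.$$

It remains to check (A1). The $(x_1,x_2)$-block of $\Lambda$ is at most $3\epsilon I$, and $T_1^{lu}=\psi-m_{1l}\kappa_{1l}$. By the Schur complement it suffices that
$$\frac{(8.08+2)^2}{5}\,\epsilon+\max_{5.6\le t\le8}\frac{(2.1t+2)^2}{t-3}\,\epsilon\le1.$$
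The function of $t$ is convex, and its endpoint values show that the left side is below $94\epsilon\le0.94$. Theorems 1 and 2 now give $C(1)=F=J(1)$. ∎
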